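# A Sharp Threshold for Cutting Planes in Planning with Binarized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The success of pseudo-Boolean solvers on planning with binarized neural networks (BNNs) has been attributed to cutting planes reasoning that works where the linear relaxation does not. We prove a limit to this advantage for typical fully connected layers. For almost every $A\in\{\pm1\}^{m\times n}$ with $m$ polynomial in $n$, and for every $b$, if $Ax\ge b$ has a fractional solution with normalized slack $n^{-c}$ in all constraints and variable bounds, then refuting it over $\{\pm1\}^n$ takes more than $\exp(n^c)$ lines. Here $c>0$ is a small constant, and arbitrary coefficients and semantic inferences are allowed. As a consequence, one-step planning with a random centred layer of $\alpha n$ neurons and an odd number $n$ of actions, which is the Ising perceptron, has a sharp threshold. With high probability, refutations need $\exp(n^c)$ lines when $1<\alpha<2$, whereas $O(n)$ lines suffice when $\alpha>2$.

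**Keywords:** automated planning · binarized neural networks · cutting planes · proof complexity · Ising perceptron · monotone circuits

## 1 Introduction

A planning problem whose transition function is a binarized neural network (BNN) can be written as a 0–1 integer program with two linear constraints per neuron. Say, Devriendt, Nordström and Stuckey [18] found that a pseudo-Boolean solver handles these programs much faster than the other solvers they tested. They suggested that the linear relaxation of a BNN is too weak to be useful, while cutting planes reasoning [3] extracts information from the neurons directly.

In this paper, we ask how far cutting planes can get beyond the relaxation on a typical fully connected layer. The basic case is the Ising perceptron, which asks whether $\alpha n$ random inequalities $a_i\cdot x\ge0$ have a solution in $\{\pm1\}^n$. Lower bounds for random formulas [7, 9] rely on sparse constraints that are rarely violated. Here every constraint contains every variable and is violated by about half of all assignments.

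We prove three results about such problems.

1. Suppose that the weights of a layer of polynomial width satisfy a near-orthogonality condition, which almost all matrices do. If an output pattern is feasible in the relaxation with slack $n^{-c}$, then cutting planes needs more than $\exp(n^c)$ lines to rule it out, whatever the biases are (Theorem 2).
2. The bound extends to any depth and any horizon $H$, provided that such a pattern in the first layer would suffice to reach the goal. Symmetric nogoods reduce it by at most a factor $2H$ (Theorem 3).
3. For a random centred layer with $n$ odd and $\alpha>1$, refutation length drops from $\exp(n^{\Omega(1)})$ to $O(n)$ at $\alpha=2$ (Theorem 4). This is Cover's capacity for the perceptron with real variables [4].

The constant $c$ is small, and we make no claim about any particular trained network.

Section 2 defines the problem and the proof system. Section 3 constructs approximations of monotone functions. Section 4 uses them to analyse monotone circuits on weakly correlated inputs. Section 5 proves the lower bound for a layer, and Section 6 applies it to planning. Section 7 discusses related and future work.

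## 2 Planning with BNN Transition Models

We first describe the model of [18], and then the refutations and weight matrices that we study. Logarithms are natural.

### 2.1 Problem Definition

An instance has binary state variables, $n$ binary action variables, an initial state and a horizon $H$. It also has linear goal constraints on the last state and linear global constraints on each time step. A fully connected BNN with weights $\pm1$ and integer biases computes the next state.

The *0–1 model* has a variable for every state bit, action and neuron at every time step. Equations link the input and output layers to the states and actions. A neuron with variable $Z$, bias $B$ and predecessors $Z_1,\dots,Z_W$ has the input $\mathit{In}=B+\sum_j\pm(2Z_j-1)$, where the signs are its weights. Its constraints
$$(B-W)(1-Z)\le \mathit{In}\le(B+W+1)Z-1 \tag{1}$$
say that $Z=1$ exactly when $\mathit{In}\ge0$.

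Let the first layer after the inputs have $m$ neurons. Let $A\in\{\pm1\}^{m\times n}$, with rows $a_i$, contain its weights on the actions. If $x\in\{\pm1\}^n$ encodes the first action, then neuron $i$ receives $a_i\cdot x+\beta_i$, where $\beta_i$ collects the bias and the initial state. The layer outputs the pattern $\mathbf h\in\{0,1\}^m$ exactly when $x$ satisfies
$$\mathcal S_{\mathbf h}:\qquad a_i\cdot x+\beta_i\ge0\ \text{ if }\mathbf h_i=1,\qquad -a_i\cdot x-\beta_i\ge1\ \text{ if }\mathbf h_i=0 .$$

We call $\mathbf h$ *sufficient* if the variables other than the first action and its input-layer copies can be fixed with two properties. The first layer outputs $\mathbf h$ at time 1, and all constraints except those of these $m$ neurons at time 1 hold for every first action.

### 2.2 Cutting Planes Refutations

A *refutation* is a sequence of linear inequalities with real coefficients that ends in $0\ge1$. Each line is an input constraint or is implied, over the Boolean points, by at most two earlier lines. This is semantic cutting planes [6]. It includes linear combination, division and saturation, and it is preserved by fixing or identifying variables.

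A refutation *with symmetric nogoods* [18, 20] may also shift a line in time. The derivation of that line must avoid the initial and goal constraints, and must stay inside the horizon when shifted.

### 2.3 Generic Weights and Slack

A matrix $A\in\{\pm1\}^{m\times n}$ is *generic* if the entrywise product of any two or four distinct rows has a sum of absolute value at most $n^{0.6}$. Negating rows preserves this property. By Hoeffding's inequality, a uniformly random matrix with polynomially many rows is generic with probability $1-o(1)$.

A system $Ax\ge b$ has *slack* $\eta$ if some $w\in[-1+\eta,1-\eta]^n$ satisfies $a_i\cdot w\ge b_i+\eta\sqrt n$ for all $i$.

*Example 1.* Let $n$ be odd and $m=\lfloor\alpha n\rfloor$. Take $m$ state variables, one layer of $m$ neurons with uniformly random weights, $H=1$ and no global constraints. Fix an initial state and a goal state $\mathbf h$ in advance, and centre the biases so that every $\beta_i=0$. Then $\mathbf h$ is sufficient, and $\mathcal S_{\mathbf h}$ is an Ising perceptron. We denote this instance by $\Pi(n,\alpha)$. □

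## 3 Balanced Approximations of Monotone Functions

In this section, we approximate an arbitrary monotone function by one whose level sets have concentrated Fourier spectra.

We identify $\Omega=\{0,1\}^N$ with the subsets of $[N]$ and assume that $N$ is large. Let $1/4\le p<q\le3/4$ and $\delta=q-p$, and let $\mu_p,\mu_q$ be the biased product measures. Fourier coefficients $\hat h(S)$ refer to the orthonormal characters of $\mu_p$. An *up-set* is a subset of $\Omega$ that is closed under adding elements.

A set $\mathcal C\subseteq\Omega$ is *$\Lambda$-balanced* if every up-set $U$ satisfies
$$\mu_p(\mathcal C\cap U)\le\Lambda\mu_q(\mathcal C\cap U),\qquad \mu_q(\mathcal C\setminus U)\le\Lambda\mu_p(\mathcal C\setminus U). \tag{2}$$
A function $G:\Omega\to\mathbb R$ is *$\Lambda$-balanced* if it is monotone and all its *cells* $G^{-1}(t)$ are $\Lambda$-balanced.

**Lemma 1.** *For every monotone $F:\Omega\to\mathbb R$ and $\Lambda>1$, there is a $\Lambda$-balanced $G$ with $\mu_p(G<F)+\mu_q(G>F)\le2N/(\Lambda-1)$.*

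*Proof.* Given a balanced set $\mathcal C$ and an up-set $V$, choose an up-set $W$ that minimizes
$$(\Lambda-1)e(W)+\mu_q(\mathcal C\cap W)-\mu_p(\mathcal C\cap W),$$
where $e(W)=\mu_p(\mathcal C\cap V\setminus W)+\mu_q(\mathcal C\cap W\setminus V)$. Comparison with $V$ gives $(\Lambda-1)e(W)\le\mu_p(\mathcal C)+\mu_q(\mathcal C)$.

Both $\mathcal C\setminus W$ and $\mathcal C\cap W$ are balanced. Comparison with $W\cup U$ gives the first inequality of (2) for $\mathcal C\setminus W$. Comparison with $W\cap U$ gives the second for $\mathcal C\cap W$. The other two inequalities are instances of (2) for $\mathcal C$.

Take a binary search tree of depth at most $N$ whose leaves are the values of $F$. Place the balanced set $\Omega$ at the root. At a node that tests $F\ge t$, split its set as above with $V=\{F\ge t\}$, and send $\mathcal C\cap W$ to the upper child. Let $G(x)$ be the leaf that $x$ reaches.

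All splits use up-sets, so $G$ is monotone. If $G(x)<F(x)$, then $x\in\mathcal C\cap V\setminus W$ at some node, and the case $G(x)>F(x)$ is symmetric. The errors $e(W)$ on each level sum to at most $2/(\Lambda-1)$. □

Let $\pi_0$ be the law of $(X,Y)$, where $X\sim\mu_p$ and $Y$ adds each missing element independently with probability $\delta/(1-p)$. Then $Y\sim\mu_q$. Put $\mathrm{st}_G(x)=\Pr[G(Y)=G(x)\mid X=x]$.

**Lemma 2.** *If $G$ is $\Lambda$-balanced, then $\mu_p(\mathrm{st}_G\le e^{-\tau})\le\Lambda e^{-\delta\tau/24}$ for all $\tau>0$.*

*Proof.* Suppose that $E=\{\mathrm{st}_G\le e^{-\tau}\}$ has measure $\beta>0$. Call $(x,y)$ *admissible* if $x\subseteq y$ and $G(x)=G(y)$. By (2) and the weighted form of Hall's theorem, $\mu_p$ can be transported along admissible pairs to a measure that is pointwise at most $\Lambda\mu_q$. Condition this coupling on $X\in E$. Among all couplings on admissible pairs with the same two marginals, let $\pi$ minimize the relative entropy with respect to $\pi_0$.

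Under both $\pi$ and $\pi_0$, form $Z$ by adding each element of $Y\setminus X$ to $X$ with probability $1/2$. Write $D(\cdot)$ for the relative entropy between corresponding marginal or conditional laws. Then
$$D(X)+D(Y)\le\log(\Lambda/\beta^2).$$

Under $\pi_0$, the variables $X$ and $Y$ are independent given $Z$. Make them so under $\pi$ as well, keeping the laws of $(X,Z)$ and $(Z,Y)$. The new pair is admissible because monotonicity gives $G(X)=G(Z)=G(Y)$. The new triple has relative entropy $D(X,Z)+D(Z,Y)-D(Z)$. Minimality and data processing therefore give
$$D(X,Y)\le D(X)+D(Z\mid X)+D(Y)+D(Z\mid Y). \tag{3}$$

We next bound the conditional terms. Let $d$ denote binary relative entropy, and let $\delta\le s\le2/3$. The function $a\mapsto\frac12d(a\|s)-d(\frac a2\|\frac s2)$ vanishes with its derivative at $s$. Its second derivative is $1/(4(1-a)(1-a/2))\ge1/4$. Since $d(a\|s)\le(a-s)^2/(s(1-s))$, we obtain
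$$d(\tfrac a2\|\tfrac s2)\le\theta\,d(a\|s),\qquad\theta=\tfrac12-\tfrac\delta{24}.$$

This inequality tensorizes [1]. If a bit vector $V'$ keeps each one of a bit vector $V$ with probability $1/2$, then, relative to the product laws with biases $s/2$ and $s$,
$$D(V')\le\sum_iD(V'_i\mid V_{<i})\le\theta\sum_iD(V_i\mid V_{<i})=\theta D(V).$$
Apply this to $V=Y\setminus X$, first given $X$ with $s=\delta/(1-p)$, and then given $Y$ with $s=\delta/q$. Each conditional term in (3) is at most $\theta D(X,Y)$. Hence $D(X,Y)\le(12/\delta)\log(\Lambda/\beta^2)$.

The support of $\pi$ has $\pi_0$-measure at most $e^{-\tau}$, so $D(X,Y)\ge\tau$. Combining the two bounds proves the lemma. □

A *resampling* $R$ selects a random set of coordinates and overwrites them with fresh $p$-biased bits. For a fixed outcome of $R$, the function $x\mapsto G(Rx)$ is monotone.

**Lemma 3.** *Let $G_1,\dots,G_{18}$ be $\Lambda$-balanced, and let $R_1,\dots,R_{18}$ be resamplings, not necessarily independent. Let $h(x)\in\{0,1\}$ be determined by the values $G_l(R_lx)$. If $t\ge\max\{1/\delta,\log\Lambda,\log^2N\}$ and $1\le j\le t$, then*
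$$\mathbb E_R\sum_S\binom{|S|}{j}\hat h(S)^2\le(t^5/2)^j .$$

*Proof.* Put $\tau=\lceil(24/\delta)\log(18\Lambda(6N^2)^j)\rceil$ and $B=4j\tau/\delta$, so that $B=O(t^{4.5})$. A *raising set* of $G$ at $y$ is a minimal set $M$ with $G(y\cup M)>G(y)$.

We first show that there are at most $B^i$ raising sets of size $i\le j$, provided that $\mathrm{st}_G(y\cup W)>e^{-\tau}$ whenever $|W|<i$. Otherwise, choose a maximal $W$ contained in more than $B^{i-|W|}$ of them. Then $|W|<i$, so $G(y\cup W)=G(y)$. Let $\mathcal L$ consist of these sets with $W$ removed. By maximality, any $U$ lies in at most a $B^{-|U|}$ fraction of $\mathcal L$.

Let $\xi$ count the members of $\mathcal L$ inside a random set of density $\delta/\tau$. Then
$$\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}=\mathbb E_{M,M'\in\mathcal L}(\tau/\delta)^{|M\cap M'|}\le\Big(1+\frac{\tau}{\delta B}\Big)^j\le e^{1/4}.$$
Thus $\Pr[\xi=0]<1/e$. The union of $\tau$ independent such sets has density at most $\delta$. It follows that $\mathrm{st}_G(y\cup W)\le e^{-\tau}$, a contradiction.

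For $S$ disjoint from $y$, let $\partial_Sh(y)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}h(y\cup U)$. Let $n_j(y)$ count the sets $S$ of size $j$ with $\partial_Sh(y)\ne0$. For such an $S$, some $G_l\circ R_l$ is nonconstant between $y$ and $y\cup S$, so it has a raising set $M\subseteq S$. This is also a raising set of $G_l$ at $R_ly$. Moreover, $\partial_{S\setminus M}h(y\cup U)\ne0$ for some $U\subseteq M$.

Suppose that, for every $l$, we have $\mathrm{st}_{G_l}>e^{-\tau}$ within Hamming distance $j$ of $R_ly$. Then each step of this recursion has at most $18(2B)^i$ choices with $|M|=i$. Induction gives $n_j(y)\le(72B)^j$.

Flipping one bit changes $\mu_p$ by a factor of at most 3. By Lemma 2, the supposition therefore fails with probability at most $18(6N)^j\Lambda e^{-\delta\tau/24}\le N^{-j}$. Hence $\mathbb En_j\le(72B)^j+1$. Finally, Parseval's identity gives
$$\sum_S\binom{|S|}{j}\hat h(S)^2=p^j\,\mathbb E_{y\sim\mu_p}\sum_{|S|=j,\ S\cap y=\emptyset}(\partial_Sh(y))^2\le4^j\,\mathbb E_yn_j(y).$$
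Averaging over the resamplings proves the bound. □

**Lemma 4.** *Let $G$ be $\Lambda$-balanced, and let $k\ge\max\{1/\delta,\log\Lambda,\log^2N\}$ be an integer. The cells of $\mu_p$-measure below $e^{-k^8}$ have total measure at most $e^{-k}$.*

*Proof.* By Lemma 3 with $j=t=k$, any union of cells has Fourier weight at most $(2k)^{-k}$ above degree $k^7$. Averaging over a uniformly random union shows that the individual cells have total weight at most $4(2k)^{-k}$ there.

The weight of a cell $\mathcal C$ up to degree $k^7$ is at most $(6N)^{k^7}\mu_p(\mathcal C)^2$. Its full weight is $\mu_p(\mathcal C)$. The small cells thus have total measure at most $4(2k)^{-k}+(6N)^{k^7}e^{-k^8}\le e^{-k}$. □

## 4 Monotone Circuits on Weakly Correlated Inputs

In this section, we carry these approximations over to distributions that are not products. This needs care, because the inputs of more than $n$ neurons are linearly dependent. Even quadratic polynomials can distinguish them from independent variables.

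Partition the $N$ bits into *blocks*. For a set $T$ of blocks, let $f_T$ be the sum of the Fourier terms of $f$ that meet exactly the blocks in $T$. A distribution $\nu$ is *$(p,\gamma)$-pseudorandom* if its density $\psi=d\nu/d\mu_p$ satisfies
$$\|\psi_T\|_\infty\le N^{-\gamma|T|}\qquad\text{for }|T|\le N^\gamma .$$

Fix $0<\gamma\le1$, and let $C$ denote constants that depend only on $\gamma$. Set
$$\kappa=\lceil48/\gamma\rceil,\quad k=\lfloor N^{\gamma/(1440(\kappa+2))}\rfloor,\quad r=k^9,\quad K=r^8,\quad J=K^{\kappa+2},\quad\Lambda=e^k .$$
Note that $J\le N^{\gamma/20}$. We assume that $\delta\ge1/k$. A set, or its indicator, is *simple* if it is determined by the values of at most three $\Lambda$-balanced functions. Unmarked expectations and norms refer to $\mu_p$.

**Lemma 5.** *There is a linear map $g\mapsto P_g$ on real functions on $\Omega$, with $P_1=1$ and $\|P_{x_i}-x_i\|_\infty<1/2$, such that for every simple $g$ and every $(p,\gamma)$-pseudorandom $\nu$,*
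$$\mathbb E_\nu(P_g^2-P_g)^2\le e^{-r},\qquad|\mathbb E_\nu P_g-\mathbb Eg|\le N^{-\gamma/5}(\mathbb Eg)^{\gamma/8}.$$

*Proof.* We begin by constructing a Fourier multiplier. Let $\Gamma$ run from infinity to 0 along $\arg\zeta=-\pi/\kappa$, and back to infinity along $\arg\zeta=\pi/\kappa$. For $t\ge0$, define
$$M_0(t)=\int_\Gamma e^{\zeta^\kappa-t\zeta}\,d\zeta\Big/\int_\Gamma e^{\zeta^\kappa}\,d\zeta .$$
On $\Gamma$ we have $\zeta^\kappa=-|\zeta|^\kappa$. Hence the denominator is nonzero, $M_0$ is real, and $|1-M_0(t)|\le Ct$. For $t\ge4$, replace the part of $\Gamma$ inside radius $(t/4)^{1/(\kappa-1)}$ by a circular arc. This gives $|M_0(t)|\le C\exp(-t^{\kappa/(\kappa-1)}/C)$.

Let $M(j)=1-(1-M_0(j/K))^r$. It has the following properties.

- (a) $M(j)=\int e^{-j\zeta}d\omega(\zeta)$ for a complex measure $\omega$ of total variation at most $C^r$ on the sector $|\arg\zeta|\le\pi/\kappa$. This follows by expanding the power, since the sector is closed under addition.
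- (b) $|1-M(j)|\le(Cj/K)^r$.
- (c) $|M(j)|\le C^j$. Use (b) for $j\le r$ and (a) otherwise.
- (d) $|M(j)|\le N^{-20j}$ for $j>J/4$. Indeed, $|M(j)|\le C^r|M_0(j/K)|$ and $(j/K)^{\kappa/(\kappa-1)}\ge j(K^2/4)^{1/(\kappa-1)}$.

Define
$$Q=\sum_TM(|T|)g_T,\qquad P_g=\sum_{|T|\le J/4}M(|T|)g_T .$$
The claims about $P_1$ and $P_{x_i}$ follow from (b). Since $\|g_T\|_\infty\le2^{|T|}$, property (d) gives $\|Q-P_g\|_\infty\le N^{-4J}$.

We proceed by bounding powers of $Q$. Write $\psi^{(j)}=\sum_{|T|=j}\psi_T$ and $\mathsf T_\zeta g=\sum_Te^{-\zeta|T|}g_T$. For $1\le a\le6$ and $0\le j\le J$, let
$$\Psi(\zeta_1,\dots,\zeta_a)=\mathbb E\Big[\psi^{(j)}\prod_{l=1}^a\mathsf T_{\zeta_l}g\Big].$$

If all $\zeta_l$ are real and nonnegative, the operators resample blocks. The product is then an average of functions $h$ as in Lemma 3. Let $\Delta_Th$ be the mixed difference of $h$ on the blocks $T$, taken between two independent samples. It is an integer, so
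$$\|h_T\|_1\le\mathbb E|\Delta_Th|\le\mathbb E(\Delta_Th)^2=2^{|T|}\sum_{T'\supseteq T}\|h_{T'}\|_2^2 .$$
A set $S$ of bits meets at most $|S|$ blocks. Summing over $T$ and using Lemma 3 with $t=J$ gives $|\Psi|\le(N^{-\gamma}J^5)^j$. This bound is immediate for $j=0$.

If one $\zeta_l$ is imaginary and the others are nonnegative, then one operator is unitary and the other factors lie in $[0,1]$. In this case $|\Psi|\le\|\psi^{(j)}\|_\infty\le N^{(1-\gamma)j}$.

Now write $\zeta_l=e^{u_l+\mathrm iv_l}$. The function $\Psi$ is bounded and holomorphic for $|v_l|\le\pi/2$. By Hadamard's three-lines theorem, $\log\sup_u|\Psi|$ is convex in $v$. On the sector of (a), we have $\|v\|_1\le6\pi/\kappa\le(\gamma/4)(\pi/2)$. Thus $v$ is a convex combination of $0$ and the points $\pm(\pi/2)e_l$, with total weight at most $\gamma/4$ on the latter. On the sector we therefore have
$$|\Psi|\le(N^{-\gamma}J^5N^{\gamma/4})^j\le N^{-\gamma j/2}. \tag{4}$$
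Integration against $\omega$ gives $|\mathbb E[\psi^{(j)}Q^a]|\le C^rN^{-\gamma j/2}$. In particular, $\|Q\|_6\le C^r$.

It remains to combine these estimates. By (b) and Lemma 3 with $j=t=2r$,
$$\|Q-g\|_2^2\le(Cr/K)^{2r}\big(1+(2r)^{10r}\big)\le r^{-2r}.$$
Put $\Phi(y)=(y^2-y)^2$. Since $Q^2-Q=(Q-g)(Q+g-1)$, we get
$$\|\Phi(Q)\|_1\le\|Q-g\|_2(\|Q\|_6+1)^3\le C^rr^{-r}.$$
A weighted geometric mean shows that
$$\min\{N^j\varepsilon,\,N^{-\gamma j/2}\}\le\varepsilon^{\gamma/8}N^{-\gamma j/4}. \tag{5}$$
Consequently $\sum_{j\le J}|\mathbb E[\psi^{(j)}\Phi(Q)]|\le C^rr^{-\gamma r/8}$. Replacing $Q$ by $P_g$ changes this sum by at most $C^rN^{-3J}$. Every Fourier term of $\Phi(P_g)$ meets at most $J$ blocks, so
$$\mathbb E_\nu\Phi(P_g)=\sum_{j\le J}\mathbb E[\psi^{(j)}\Phi(P_g)]\le e^{-r}.$$

Finally, $\mathbb E_\nu P_g-\mathbb Eg=\sum_{1\le j\le J/4}M(j)\,\mathbb E[\psi^{(j)}g]$. The second claim follows from (c), from (4) at $\zeta=0$, and from (5) with $\varepsilon=\mathbb Eg$. □

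A *monotone real circuit* has Boolean inputs, and its gates are arbitrary nondecreasing functions of at most two real arguments.

**Theorem 1.** *For every $0<\gamma\le1$ there is a $c_0>0$ such that the following holds for large $N$. Let $1/4\le p<q\le3/4$ with $q-p\ge N^{-c_0}$. Let $\nu^-$ be $(p,\gamma)$-pseudorandom and $\nu^+$ be $(q,\gamma)$-pseudorandom. If $f$ has a monotone real circuit with at most $\exp(N^{c_0})$ gates, then for every $t$,*
$$\nu^-(f\ge t)\le\nu^+(f\ge t)+o(1).$$

*Proof.* Choose $c_0$ so that $N^{c_0}\le\sqrt k$. We assign a $\Lambda$-balanced function $G_v$ to every gate $v$. An input $x_i$ is already 3-balanced. If $v$ applies $\phi$ to $v_1,v_2$, let $G_v$ be the approximation of $\phi(G_{v_1},G_{v_2})$ from Lemma 1.

The *parts* of $v$ are the cells of $G_v$ of $\mu_p$-measure at least $e^{-k^8}$, together with one *remainder* that contains all other cells. The *atoms* of $v$ are the nonempty intersections of a part of $v$ with a part of each predecessor. There are at most $e^{4k^8}$ atoms, and every union of them is simple.

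Call $x$ *regular* if $|P_E(x)^2-P_E(x)|\le e^{-r/4}$ for every atom $E$ of every gate. By Lemma 5 and Markov's inequality, a sample from $\nu^-$ is irregular with probability at most $e^{\sqrt k+4k^8-r/2}=o(1)$.

At a regular point, the values $P_E(x)$ for the atoms of a gate sum to 1, and each is within $2e^{-r/4}$ of 0 or 1. Exactly one is therefore near 1, and we say that $x$ *selects* that atom. A union $U$ of atoms contains the selected atom exactly when $P_U(x)>1/2$. This criterion depends only on $U$, so the selections at different gates agree on the part of any gate that they share. At an input, the selected part contains $x$.

For real $y$ we have $|\mathbf 1[y>1/2]-y|\le2|y^2-y|$. Lemma 5 thus gives
$$|\nu^-(P_U>1/2)-\mu_p(U)|\le N^{-\gamma/5}\mu_p(U)^{\gamma/8}+2e^{-r/2}. \tag{6}$$
Let $U_v$ be the union of the atoms of $v$ that lie in a remainder or on which $G_v<\phi(G_{v_1},G_{v_2})$. Lemmas 1 and 4 give $\mu_p(U_v)\le e^{-k/2}$. By (6) and a union bound, with probability $1-o(1)$ the atom selected at every gate $v$ lies outside $U_v$.

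In that event, induction over the gates shows that the true value of each gate $v$ at $x$ is at most the value of $G_v$ on its selected part. Applying (6) at the output, whose approximation we call $G$, yields
$$\nu^-(f\ge t)\le\mu_p(G\ge t)+o(1).$$

Complementing all bits and negating all values exchanges the two inequalities in (2), and also the two errors in Lemma 1. The same argument, with the same functions $G_v$, therefore gives $\nu^+(f<t)\le\mu_q(G<t)+o(1)$. Since $G$ is monotone, $\mu_p(G\ge t)\le\mu_q(G\ge t)$, and the theorem follows. □

## 5 Lower Bound for a Fully Connected Layer

In this section, we encode the neuron inputs as pseudorandom blocks and turn a short refutation into a circuit that contradicts Theorem 1.

**Lemma 6.** *Fix $d\ge1$ and $0<c\le1/1000$. Let $n$ be large, $\ell=\lceil n^{6c}\rceil$, $p\in[1/4,3/4]$ and $s\ge n^{0.499}$. Let $x_j$ be at most $n$ independent variables with values $\pm1$. Consider at most $n^d$ sums*
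$$u_i=s^{-1}\sum_ja_{ij}(x_j-\mathbb Ex_j),\qquad a_{ij}=\pm1,$$
*whose covariance matrix is entrywise within $n^{-0.09}$ of the identity. Then $x$ can be coupled with blocks $z_i\in\{0,1\}^\ell$ such that:*

1. *the density $\psi$ of $z$ with respect to $\mu_p$ satisfies $\|\psi_T\|_\infty\le n^{-0.01|T|}$ for $|T|\le n^{0.01}$;*
2. *with probability $1-o(1)$, every $u_i$ is within $n^{-c}/8$ of $(|z_i|-p\ell)/\sqrt{\ell p(1-p)}$.*

*Proof.* Let $R=n^{0.02}$ and $|T|\le n^{0.01}$. Expanding the logarithm of each factor of the moment generating function to second order gives, for complex $|\tau_i|\le R$,
$$\mathcal M(\tau):=\mathbb E\,e^{\sum_{i\in T}\tau_iu_i}=\big(1+O(n^{-0.03})\big)\,e^{\sum_{i\in T}\tau_i^2/2}. \tag{7}$$
Here the covariance error is $O(|T|^2R^2n^{-0.09})$, and the remainder is $O(n(|T|R/s)^3)$.

Let $\mathcal M_i$ be the moment generating function of $u_i$. By (7), $|\mathcal M/\prod_i\mathcal M_i|\le2$. The holomorphic function $\mathbb E\prod_{i\in T}(e^{\tau_iu_i}/\mathcal M_i(\tau_i)-1)$ is thus bounded by $2^{|T|+1}$. It vanishes when any $\tau_i=0$, so the Schwarz lemma in each variable gives
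$$\Big|\mathbb E\prod_{i\in T}\big(e^{\tau_iu_i}-\mathcal M_i(\tau_i)\big)\Big|\le2\prod_{i\in T}\frac{2|\tau_i|}{R}\,|\mathcal M_i(\tau_i)|. \tag{8}$$

Let $\sigma=n^{-2c}$, $\lambda=1+\sigma^2$ and $L=\log n$. Obtain $\tilde u_i$ by adding independent Gaussian noise of variance $\sigma^2$ to $u_i$. Let $\varphi_\sigma$ be the density of the noise and $f_i$ the density of $\tilde u_i$. For $|y|\le L$, use
$$\varphi_\sigma(y-u)=\frac1{2\pi}\int_{\mathbb R}e^{\sigma^2\tau^2/2+\tau(u-y)}\,dt,\qquad\tau=y/\lambda+\mathrm it .$$
On this line, $e^{\lambda\tau^2/2-\tau y}=e^{-y^2/(2\lambda)}e^{-\lambda t^2/2}$. Integrating (7) and (8) over $|t_i|\le R/2$ yields, for $|y|,|y_i|\le L$,
$$f_i(y)=\big(1+O(n^{-2c})\big)\frac{e^{-y^2/2}}{\sqrt{2\pi}}, \tag{9}$$
$$\Big|\mathbb E\prod_{i\in T}\big(\varphi_\sigma(y_i-u_i)-f_i(y_i)\big)\Big|\le\prod_{i\in T}O(L/R)\,f_i(y_i). \tag{10}$$
To bound the rest of the integrals, apply (7) to the real parts of the $\tau_i$. The contribution is at most $\exp(O(|T|L^2)-\sigma^2R^2/8)\le\exp(-n^{0.03})$. This is negligible, since the right sides of (9) and (10) are at least $\exp(-O(n^{0.01}L^2))$.

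We now draw the blocks, independently given $\tilde u$. If $|\tilde u_i|>L$, draw $z_i$ from $\mu_p$. Otherwise, find the quantile level of $\tilde u_i$ in its law conditioned on $[-L,L]$. Let $|z_i|$ be the matching quantile of $\mathrm{Bin}(\ell,p)$, and choose $z_i$ uniformly with this weight.

Write the conditional density of $z_i$ given $\tilde u_i=y$, relative to $\mu_p$, as $1+\theta_i(z_i,y)$. For every $z_i$ we have $\int_{-L}^Lf_i\theta_i\,dy=0$ and $\int_{-L}^Lf_i|\theta_i|\,dy\le2$. Given $x$, the density of $z_i$ is therefore
$$1+\int_{-L}^L\big(\varphi_\sigma(y-u_i)-f_i(y)\big)\theta_i(z_i,y)\,dy .$$
The integral has mean zero in $z_i$. Hence $\psi_T$ is the expected product of these integrals over $i\in T$, and (10) proves the first claim.

By Cramér's theorem [14, Ch. VIII], both tails of the standardized binomial at $0\le t\le\ell^{1/6}$ equal the normal tail up to a factor $1+O((1+t^3)/\sqrt\ell)$. Together with (9), this shows that both coupled laws have normal tails on $[0,L/2]$ up to a factor $1+O(n^{-2c})$. Matching quantiles thus differ by $O(n^{-2c})$ when $|\tilde u_i|\le L/3$.

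By (7) and Gaussian tail bounds, with probability $1-o(1)$ all $i$ satisfy $|u_i|\le L/4$ and $|\tilde u_i-u_i|\le\sigma L$. This proves the second claim. □

**Theorem 2.** *For every integer $d\ge1$ there is a $c>0$ such that the following holds for large $n$. If $A\in\{\pm1\}^{m\times n}$ is generic, $m\le n^d$, and $Ax\ge b$ has slack $n^{-c}$, then every refutation of $Ax\ge b$ over $\{\pm1\}^n$ has more than $\exp(n^c)$ lines.*

*Proof.* Take $N=n^{d+1}$ and $\gamma=1/(100(d+1))$, and let $c_0$ be as in Theorem 1. Put $c=\min\{c_0/5,1/1000\}$ and $\eta=n^{-c}$, and let $w$ witness the slack.

We begin by splitting the variables. Let $s^2=\frac12\sum_j(1-w_j^2)$, so that $\eta n/2\le s^2\le n/2$. Partition $[n]$ into $I$ and $I'$ so that the sum of $1-w_j^2$ over each half is within 1 of $s^2$.

Call a pair of distinct rows *exceptional* if $|\sum_ja_{ij}a_{i'j}(1-w_j^2)|>n^{0.9}$ on either half. Suppose that $e$ pairs are exceptional on one half, and add their entrywise products with suitable signs. Genericity and the Cauchy–Schwarz inequality give
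$$e^2n^{1.8}\le n(en+e^2n^{0.6}).$$
Thus $e\le2n^{0.2}$, and the set $\mathcal E$ of rows in exceptional pairs has size at most $8n^{0.2}$. Define
$$w'=w+\frac{3\log n}{\sqrt n}\sum_{i\in\mathcal E}a_i .$$
Then $\|w'-w\|_\infty=O(n^{-0.3}\log n)$, so $w'\in[-1,1]^n$. By genericity,
$$a_i\cdot w'-b_i\ge2\sqrt n\log n\quad(i\in\mathcal E),\qquad a_i\cdot w'-b_i\ge\eta\sqrt n/2\quad(i\notin\mathcal E). \tag{11}$$

Draw independent $x_j\in\{\pm1\}$ with means $w'_j$. For $i\notin\mathcal E$, let
$$u_i=s^{-1}a_{i,I}\cdot(x-w')_I,\qquad u'_i=-s^{-1}a_{i,I'}\cdot(x-w')_{I'} .$$
Passing from $w$ to $w'$ changes each unnormalized covariance by $O(n^{0.7}\log n)$. Both families therefore satisfy the hypotheses of Lemma 6.

Put $q=1/2+\eta/(20\sqrt\ell)$ and $p=1-q$. Encode $u$ by blocks $z$ with bias $q$, and $u'$ by blocks $z'$ with bias $p$. Pad both to $N$ bits with independent blocks of the same bias. The law $\nu^+$ of $z$ is $(q,\gamma)$-pseudorandom, and the law $\nu^-$ of $z'$ is $(p,\gamma)$-pseudorandom. Also, $q-p\ge n^{-5c}\ge N^{-c_0}$.

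Let $Y_i(z)=(|z_i|-\ell/2)/\sqrt{\ell pq}$. Call $(x_I,z)$ *valid* if $u_i\ge Y_i(z)-\eta/4$ for all $i\notin\mathcal E$. Call $(x_{I'},z')$ *valid* if $u'_i\le Y_i(z')+\eta/4$ for all $i\notin\mathcal E$. In both cases, also require the partial sums of the rows in $\mathcal E$ to be within $\sqrt n\log n$ of their means. Since $(q-\frac12)\ell/\sqrt{\ell pq}\le\eta/8$, Lemma 6 and Hoeffding's inequality show that each pair is valid with probability $1-o(1)$.

We proceed by assigning a gate $F$ to each line $g\cdot x\ge t$ of a refutation, so that all valid pairs satisfy
$$F(z)\le g_I\cdot x_I,\qquad F(z')\ge t-g_{I'}\cdot x_{I'}. \tag{12}$$

1. For an input row $i\notin\mathcal E$, take $F=a_{i,I}\cdot w'_I+s(Y_i-\eta/4)$. Then (12) follows from (11) and $s\le\sqrt n$.
2. For an input row $i\in\mathcal E$, take the constant $F=a_{i,I}\cdot w'_I-\sqrt n\log n$. Again (12) follows from (11).
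3. For a line inferred from at most two premises $g^l\cdot x\ge t_l$ with gates $F_l$, take
$$F=\min\{g_I\cdot y:\ y\in\{\pm1\}^I,\ g^l_I\cdot y\ge F_l\text{ for all }l\},$$
with the value $\|g\|_1+|t|$ if there is no such $y$.

In the third case, $F$ is nondecreasing in the $F_l$. The first inequality of (12) holds because $x_I$ is a candidate for $y$. For the second, any candidate $y$ together with $x_{I'}$ satisfies the premises, and hence the conclusion.

The gate of the last line $0\ge1$ satisfies $\nu^-(F\ge1)=1-o(1)$ and $\nu^+(F\ge1)=o(1)$. A refutation with at most $\exp(n^c)$ lines would give a circuit with at most $\exp(n^c)+O(N)\le\exp(N^{c_0})$ gates. This contradicts Theorem 1. □

## 6 Results for the Planning Problem

In this section, we apply Theorem 2 to general instances and then to the random instance of Example 1.

### 6.1 Depth, Horizon and Symmetry

**Theorem 3.** *Let $d$ and $c$ be as in Theorem 2, and let $n$ be large. Consider a planning instance of any depth and horizon $H$ whose first-layer matrix is generic and has at most $n^d$ rows. Suppose that $\mathcal S_{\mathbf h}$ has slack $n^{-c}$ for some sufficient pattern $\mathbf h$. Then every refutation of the 0–1 model has more than $\exp(n^c)$ lines. Every refutation with symmetric nogoods has more than $\exp(n^c)/(2H)$ lines.*

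*Proof.* Fix the variables as in the definition of sufficiency, and identify the first action with its input-layer copies. By (1), every constraint becomes an inequality of $\mathcal S_{\mathbf h}$ or holds at all Boolean points. A refutation of the model thus becomes a refutation of $\mathcal S_{\mathbf h}$, and Theorem 2 applies.

To eliminate symmetric nogoods, replace each shiftable line by all of its permitted shifts, of which there are at most $2H$. Each copy is an input constraint, is already present, or follows from the corresponding copies of its premises. □

### 6.2 The Threshold

We use the following case of a theorem of Oymak and Tropp [13, Theorem II], applied to the set of nonnegative unit vectors. For every $\beta>1/2$ there is an $\varepsilon>0$ with the following property. If $\beta m\le n'\le m$ and $A'\in\{\pm1\}^{m\times n'}$ is uniformly random, then with probability $1-o(1)$,
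$$\|A'^{\top}\lambda\|_2\ge\varepsilon\sqrt m\,\|\lambda\|_2\qquad\text{for all }\lambda\ge0. \tag{13}$$

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Fix $\alpha>1$, and let $n\to\infty$ through odd integers. With probability $1-o(1)$, the instance $\Pi(n,\alpha)$ has no plan, and:*

1. *if $\alpha<2$, every refutation of its 0–1 model has more than $\exp(n^c)$ lines;*
2. *if $\alpha>2$, there is a refutation with $O(n)$ lines that uses only linear combination and division.*

*Proof.* After negating the rows with $\mathbf h_i=0$, the system $\mathcal S_{\mathbf h}$ reads $Ax\ge b$, where $A$ is uniformly random and $b\in\{0,1\}^m$. As $n$ is odd, the expected number of solutions is $2^{n-m}=o(1)$.

Suppose that $\alpha<2$. Split the columns into a constant number of groups, each small enough that (13) applies after its removal. With probability $1-o(1)$, inequality (13) then holds for every matrix $A_{-j}$ obtained by deleting a single column $A^j$.

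Let $\lambda^*$ maximize $2\sum_i\lambda_i-\|A^\top\lambda\|_2^2$ over $\lambda\ge0$, and put $w^*=A^\top\lambda^*$. The optimality conditions give $Aw^*\ge\mathbf 1$.

Whenever $A_{-j}$ satisfies (13), choose a maximizer $\lambda^j$ of the corresponding problem as a function of $A_{-j}$ alone. Its objective value is nonnegative, so $\|\lambda^j\|_2\le2/(\varepsilon^2\sqrt m)$. Adding the two optimality inequalities between $\lambda^*$ and $\lambda^j$ gives
$$|w^*_j|=|A^j\cdot\lambda^*|\le|A^j\cdot\lambda^j| .$$
The column $A^j$ is independent of $\lambda^j$. By Hoeffding's inequality and a union bound, $\|w^*\|_\infty\le(\log n)/\sqrt n$ with probability $1-o(1)$.

The point $w=w^*\sqrt n/(2\log n)$ now lies in $[-1/2,1/2]^n$ and satisfies $a_i\cdot w\ge\sqrt n/(2\log n)$ for all $i$. Thus $\mathcal S_{\mathbf h}$ has slack $n^{-c}$. Since $A$ is generic with high probability, Theorem 3 with $d=2$ proves the first claim.

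Suppose that $\alpha>2$. Any $m$ hyperplanes through the origin divide $\mathbb R^n$ into at most $2\sum_{j<n}\binom{m-1}{j}$ open regions [4]. The distribution of $A$ is invariant under negating rows. Hence $Ax>0$ has a real solution with probability at most $2^{1-m}\sum_{j<n}\binom{m-1}{j}=o(1)$.

The goal and (1) give $\mathit{In}\ge0$ or $\mathit{In}\le-1$ for each neuron. In the 0–1 variables, $\mathit{In}$ has even coefficients and an odd constant term. Division by 2 therefore strengthens $\mathit{In}\ge0$ to $\mathit{In}\ge1$. Together with the initial and linking constraints, these $O(n)$ inequalities imply $Ax\ge\mathbf 1$ over the reals, which is infeasible. By Farkas' lemma, $O(n)$ linear combinations yield $0\ge1$. □

## 7 Related Work, Conclusions and Future Work

We have shown that, for a generic layer of polynomial width, short cutting planes proofs cannot exclude an output pattern that the relaxation admits with slack $n^{-c}$. For the Ising perceptron, hardness ends at the capacity of the real perceptron. This is well above the satisfiability threshold, which for Gaussian weights is about $0.833$, subject to numerical conditions [5, 10]. We know of no earlier superpolynomial lower bound for unrestricted cutting planes on this model.

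The translation of refutations into monotone real circuits is due to Pudlák [15], and its semantic form to Filmus, Hrubeš and Lauria [6]. Splitting the variables of a random instance into two halves comes from Hrubeš and Pudlák [9] and Fleming et al. [7], who treated random formulas of logarithmic width.

Theorem 1 follows the gate-by-gate scheme of Razborov [16]. That scheme usually approximates gates by narrow DNFs, as in Sheshadri's recent analysis under limited independence [19]. We use balanced functions because our two input distributions have almost the same bias, and we need Lemma 5 because both are correlated. Measuring one error under $\mu_p$ and the other under $\mu_q$ appears in Lifshitz's junta theorems [11].

The midpoint argument in Lemma 2 is in the spirit of entropy convexity on the cube [12]. The counting in Lemma 3 uses the spread-family argument for robust sunflowers [2, 17] and is related to the sensitivity bounds of [8]. The use of integer-valued differences in Lemma 5 is from Tal [21].

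Three questions remain open. The first is whether the bound for $1<\alpha<2$ can be raised to $2^{\Omega(n)}$. The second concerns two-sided constraints $|a_i\cdot x|\le b_i$, which are not generic in our sense. The third is to identify the structure in trained networks that pseudo-Boolean solvers exploit, since our results show that a linear encoding of the neurons does not by itself guarantee short proofs.

## References

1. Ahlswede, R., Gács, P.: Spreading of sets in product spaces and hypercontraction of the Markov operator. Annals of Probability 4(6), 925–939 (1976)
2. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Annals of Mathematics 194(3), 795–815 (2021)
3. Cook, W., Coullard, C.R., Turán, G.: On the complexity of cutting-plane proofs. Discrete Applied Mathematics 18(1), 25–38 (1987)
4. Cover, T.M.: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Transactions on Electronic Computers EC-14(3), 326–334 (1965)
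5. Ding, J., Sun, N.: Capacity lower bound for the Ising perceptron. arXiv:1809.07742 (2018)
6. Filmus, Y., Hrubeš, P., Lauria, M.: Semantic versus syntactic cutting planes. In: STACS (2016)
7. Fleming, N., Pankratov, D., Pitassi, T., Robere, R.: Random Θ(log n)-CNFs are hard for cutting planes. In: FOCS (2017)
8. Gopalan, P., Servedio, R.A., Tal, A., Wigderson, A.: Degree and sensitivity: Tails of two distributions. arXiv:1604.07432 (2016)
9. Hrubeš, P., Pudlák, P.: Random formulas, monotone circuits, and interpolation. In: FOCS (2017)
10. Huang, B.: Capacity threshold for the Ising perceptron. arXiv:2404.18902 (2024)
11. Lifshitz, N.: Hypergraph removal lemmas via robust sharp threshold theorems. arXiv:1804.00328 (2018)
12. Ollivier, Y., Villani, C.: A curved Brunn–Minkowski inequality on the discrete hypercube. SIAM Journal on Discrete Mathematics 26(3), 983–996 (2012)
13. Oymak, S., Tropp, J.A.: Universality laws for randomized dimension reduction, with applications. Information and Inference 7(3), 337–446 (2018)
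14. Petrov, V.V.: Sums of Independent Random Variables. Springer (1975)
15. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. Journal of Symbolic Logic 62(3), 981–998 (1997)
16. Razborov, A.A.: Lower bounds on the monotone complexity of some Boolean functions. Doklady Akademii Nauk SSSR 281(4), 798–801 (1985)
17. Rossman, B.: The monotone complexity of k-clique on random graphs. SIAM Journal on Computing 43(1), 256–279 (2014)
18. Say, B., Devriendt, J., Nordström, J., Stuckey, P.J.: Theoretical and experimental results for planning with learned binarized neural network transition models. In: CP (2020)
19. Sheshadri, K.: Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611 (2026)
20. Shtrichman, O.: Pruning techniques for the SAT-based bounded model checking problem. In: CHARME, pp. 58–70 (2001)
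21. Tal, A.: Tight bounds on the Fourier spectrum of AC⁰. In: CCC (2017)
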